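# STOPPING THE FORCED CHOICES IN ADAPTIVE AGE REPLACEMENT: REDUCED-SAMPLE VERSUS PRODUCT-LIMIT ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract** In age replacement with an unknown failure distribution, let only the first $n$ stages be forced choices. Afterwards, take the largest age which is $\kappa/t$-optimal for an estimate based on all $t$ observations. We assume a compact interval of planned ages, a bounded hazard rate, and a unique interior optimal age at which the hazard rate has a positive derivative. With the reduced-sample estimator and $\kappa$ at least twice the failure cost, the probability that the average cost does not converge to the optimum is of order $n^{-1/6}$, up to a logarithmic factor. With the product-limit (Kaplan–Meier) estimator and any fixed $\kappa\ge0$, this probability tends to one as $n\to\infty$.

## 1. Introduction

This paper concerns the long-run average cost of age replacement when the failure distribution is unknown. A unit replaced at age $a$ gives no information about later ages, so a policy which trusts its current estimate may never find the optimal age. Kurano [15] has overcome this by forced choices, in which a unit is run to failure. His policy makes infinitely many of them, and his estimator discards all other observations. The sequential rules of Bather [5], Frees and Ruppert [7] and Aras and Whitaker [1] also keep experimenting beyond the estimated optimal age. Arunkumar [2] has treated a single complete sample of size $n$, for which the error in the age is of order $n^{-1/3}$.

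We ask whether the forced choices can be stopped if the discarded observations are put back. There are two natural ways to put them back. Summing Kurano's quadratic contrast over all stages gives the reduced-sample estimator, and maximizing the likelihood gives the product-limit estimator. Both appear in Kaplan and Meier [12], and the second is the standard choice because it uses censored data efficiently.

Control without experimentation is known to fail with positive probability in many models; see Lai and Robbins [16]. For finitely many actions, Banihashem et al. [3] have bounded this probability from below, and Slivkins, Xu and Zuo [18] have characterized the finite models in which it is positive. Bastani, Bayati and Khosravi [4] have shown that random covariates can replace experimentation. For discrete censored demands, Ganchev et al. [8] and Huh et al. [10] have combined the product-limit estimator with devices which push the action upward. These results do not determine the probability of success in our problem, where the optimal age has arbitrarily close competitors.

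In this paper we show that, under Conditions 1 and 2 below, the two estimators give opposite answers. Both are used in the same rule, which after $n$ forced choices takes the largest $\kappa/t$-optimal age. The tolerance $\kappa/t$ is only of the order of the influence of one observation.

- With the reduced-sample estimator and $\kappa$ at least twice the failure cost, the optimal average cost is missed with probability $n^{-1/6+o(1)}$.
- With the product-limit estimator and any fixed $\kappa\ge0$, it is missed with probability tending to one. The permanent loss is of order $n^{-2/3}$, as it would be if the unforced observations had never been made.

In Section 2 the two policies are defined. Section 3 contains four lemmas. The reduced-sample policy is treated in Section 4 and the product-limit policy in Section 5.

## 2. Age Replacement with Finitely Many Forced Choices

Let $X_1,X_2,\dots$ be independent positive lifetimes with distribution $F$. Put $\bar F=1-F$, and let $\mathcal F_t$ be generated by $X_1,\dots,X_t$. Fix $0<b<B<\infty$ and $c_1>c_2>0$, and put $K=c_1-c_2$.

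At stage $t$ a planned age $A_t\in[b,B]$ is chosen and $\min(X_t,A_t)$ is observed. The cost is $c_1$ if $X_t<A_t$ and $c_2$ otherwise. Let $\tilde W_T$ be the total cost of the first $T$ stages divided by their total length. Define

$$\mu(a)=\int_0^a\bar F(y)\,dy,\qquad g^*=\min_{b\le a\le B}\frac{c_2+KF(a)}{\mu(a)},\qquad \phi(a)=c_2+KF(a)-g^*\mu(a).$$

The following are assumed throughout.

**Condition 1.** $F$ has a bounded hazard rate $h$ on $[0,B]$.

**Condition 2.** The minimum $g^*$ is attained at a single point $a^*$, which lies in $(b,B)$, and $h'(a^*)$ exists and is positive.

For example, they hold for a Weibull distribution with increasing hazard rate whose optimal age lies in $(b,B)$. We write $c,C$ for positive constants which do not depend on $n$ or on time and may change from line to line. Since $\phi(a)=\int_{a^*}^a\bar F(Kh-g^*)\,dy$, we have $Kh(a^*)=g^*$ and

$$c(a-a^*)^2\le\phi(a)\le C(a-a^*)^2,\qquad |Kh(a)-g^*|\le C|a-a^*|\qquad(b\le a\le B).\tag{2.1}$$

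By the strong law for bounded martingale differences, every policy satisfies

$$\tilde W_T-g^*=\frac{\sum_{t\le T}\phi(A_t)}{\sum_{t\le T}\mu(A_t)}+o(1)\quad\text{a.s.}\tag{2.2}$$

Given an estimate $F_t(a)$ of $P(X_1<a)$ after $t$ stages, define $\mu_t,g_t,\phi_t$ by substituting $F_t$ for $F$ in $\mu,g^*,\phi$. For a fixed $\kappa\ge0$ our rule is

$$A_1=\dots=A_n=B,\qquad A_{t+1}=\max\{a\in[b,B]:\phi_t(a)\le\kappa/t\}\quad(t\ge n).\tag{2.3}$$

This is a selection of $\varepsilon(t)$-optimal actions in the sense of [15], with $\varepsilon(t)=\kappa/t$. Running the first $n$ units to failure would give the same later decisions.

Put $N_t(a)=\#\{s\le t:A_s\ge a\}$ and $Y_t(y)=\#\{s\le t:X_s\ge y,\ A_s>y\}$. The *reduced-sample policy* uses

$$F_t(a)=\#\{s\le t:A_s\ge a,\ X_s<a\}\,/\,N_t(a),\tag{2.4}$$

and the *product-limit policy* uses

$$1-F_t(a)=\prod_{s\le t:\ X_s<\min(a,A_s)}\{1-1/Y_t(X_s)\}.\tag{2.5}$$

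Both estimates are left-continuous step functions, and $\phi_t$ is nonincreasing on each step. Hence all the extrema are attained, and by induction

$$A_{t+1}\in\{b,B\}\cup\{X_s:s\le t,\ X_s<A_s\}.\tag{2.6}$$

**Remark 2.1.** In the contrast of [15, Section 5], stage $s$ contributes a weighted term $(1\{X_s\le r\}-F(r))^2$ for each rational $r<A_s$. Summing over all stages and minimizing separately in each $F(r)$ gives the right-continuous version of (2.4). No monotonicity is imposed on this estimate.

## 3. Some Related Results

The first lemma limits the use of ages at which few units have been observed.

**Lemma 3.1.** Under either policy, let $\nu_k$ be the number of $t\ge n$ with $Y_t(A_{t+1}-)<k$. Then $E\nu_k\le Ck^2$ for all integers $k\ge1$.

Proof: Put $H_s^k=\{y<A_s:Y_{s-1}(y)<k\}$. Then

$$\textstyle\sum_s1\{y\in H_s^k,\ y\le X_s\}\le k\quad\text{for every }y.\tag{3.1}$$

Integration against $h(y)\,dy$ shows that the expected number of $s$ with $X_s\in H^k_s$ is at most $Ck$. If $t$ is counted in $\nu_k$, then by (2.6) $A_{t+1}$ is $b$, $B$ or one of these $X_s$. For each such age $a$, at most $k$ counted stages can have $A_{t+1}=a$ and $X_{t+1}\ge B$, since each of them increases $Y_t(a-)$. Thus $\bar F(B)E\nu_k\le k(2+Ck)$. Q.E.D.

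The next lemma rests on a discrepancy bound for staircase sets. Sharper bounds of this kind are in Shor [17].

**Lemma 3.2.** Let $T\ge3$. With probability at least $1-1/T$, for all $t\le T$ and all $b\le y_1\le\dots\le y_t\le a^*$,

$$\sum_{s\le t}\Big[K\big(1\{y_s\le X_s<a^*\}-F(a^*)+F(y_s)\big)-\tfrac12\phi(y_s)\Big]\le CT^{1/3}\log^2T.$$

Proof: Apply Bernstein's inequality to intervals with endpoints in a grid of mesh $1/T$. With the stated probability, every interval $I\subset[0,B]$ and every block $\Sigma$ of consecutive integers in $[1,T]$ then satisfy

$$\sum_{s\in\Sigma}\big(1\{X_s\in I\}-F(I)\big)\le C\big(\sqrt{|\Sigma||I|\log T}+\log T\big).\tag{3.2}$$

Let $D=[d',d)\subset[0,a^*)$ and $k=\#\{s:y_s<d\}$. Bisect $D$ repeatedly into $2^j$ cells, with $2^j$ within a factor two of $1+\sqrt{k|D|}$. Enlarge each $D\cap[y_s,a^*)$ to a union of cells. This changes the sum of the means by at most $C\sqrt{k|D|}$.

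By binary expansion of its length, each enlarged set is a disjoint union of dyadic subintervals of $D$, at most one from each generation. Since $y_s$ is monotone, a given subinterval is used during a block of consecutive $s$, and the blocks of one generation are disjoint. By (3.2) and the Schwarz inequality, generation $i$ contributes at most $C(\sqrt{k|D|\log T}+2^i\log T)$. So the part of the centered count which falls in $D$ is at most

$$C\big(1+\sqrt{k|D|}\big)\log^{3/2}T.\tag{3.3}$$

Now put $w_i=2^iT^{-1/3}\log T$. Cover $[0,a^*)$ by $D_0=[a^*-w_0,a^*)$ and $O(\log T)$ intervals $D_i=[a^*-w_i,a^*-w_{i-1})$, truncated at $0$, with corresponding numbers $k_i$. For $D_0$, (3.3) is at most $CT^{1/3}\log^2T$. By (2.1), $\sum_s\phi(y_s)\ge c\sum_{i\ge1}k_iw_i^2$. Finally,

$$C\sqrt{k_iw_i}\,\log^{3/2}T-ck_iw_i^2\le Cw_i^{-1}\log^3T,$$

and summation over $i\ge1$ completes the proof. Q.E.D.

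**Lemma 3.3.** Let $V_j$ be a random walk with bounded, centered, nondegenerate steps. There are $c,C$ such that, for $k\ge3$, $v\ge1$ and $0\le\epsilon\le c/\log k$,

$$P(V_j\le v+\epsilon\sqrt j\ \text{ for all }j\le k)\le Cv/\sqrt k.$$

Proof: Let $\tau$ be the first $j$ violating the inequality. Put $p_j=P(\tau>j)$ and $Q=\max_{1\le j\le k}\sqrt j\,p_j$. If $d$ bounds the steps, then

$$v+d+\epsilon\sqrt{\tau\wedge j}-V_{\tau\wedge j}\ge1\{\tau>j\}\max(-V_j,0).$$

Both factors on the right are nonincreasing functions of the independent steps, so they are nonnegatively correlated (Harris [9]). Optional stopping gives, for $j\le k$,

$$c\sqrt j\,p_j\le v+d+\epsilon\sum_{i<j}p_i(\sqrt{i+1}-\sqrt i)\le v+d+\epsilon+\epsilon Q(1+\log k).$$

Taking the maximum over $j$ yields $Q\le Cv$. Q.E.D.

For a signed measure $\rho$, let $\|\rho\|_D$ be the supremum of $|\rho(I)|$ over intervals $I\subset D$. A nonnegative monotone function $w$ is a mixture of indicators of intervals, so

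$$\|w\rho\|_D\le(\sup\nolimits_Dw)\,\|\rho\|_D.\tag{3.4}$$

Put $m_s(dy)=\delta_{X_s}(dy)-1\{y\le X_s\}h(y)\,dy$.

**Lemma 3.4.** Let $H_s\subset[0,B)$ be $\mathcal F_{s-1}$-measurable intervals with $\sum_s1\{y\in H_s,\ y\le X_s\}\le k$ for every $y$, where $k\ge2$. For each interval $D\subset[0,B)$ and $r\ge1$, with probability at least $1-Ce^{-r}$,

$$\sup_t\Big\|\sum_{s\le t}1_{H_s}m_s\Big\|_D\le C\big\{\sqrt{k|D|r}+(r+\log k)\log k\big\}.$$

Proof: The value of the sum on a fixed interval $I$ is a count minus a compensator, and the compensator is at most $Ck|I|$. For real $\lambda$, the process $\exp\{\lambda\cdot\text{count}-(e^\lambda-1)\cdot\text{compensator}\}$ is a martingale in $t$. Hence, with probability at least $1-2e^{-r}$, the absolute value never exceeds $C(\sqrt{k|I|r}+r)$.

Apply this, with $r+j$ in place of $r$, to the $2^j$ dyadic subintervals of $D$ of each generation $j\le\lceil\log_2k\rceil$. Any interval in $D$ consists of at most two intervals of each generation and parts of two finest cells. On part of a finest cell, the absolute value exceeds that on the whole cell by at most $C$. Summing over $j$ gives the result. Q.E.D.

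## 4. Reduced-Sample Estimation and Adaptive Policy

In this section $F_t$ is given by (2.4). Call stage $s$ *low* if $A_s<a^*$, and let $k_t$ be the number of low stages up to $t$.

**Theorem 4.1.** Assume Conditions 1 and 2, and let $\kappa\ge2c_1$. For large $n$, with probability at least $1-Cn^{-1/6}\log^4n$, the reduced-sample policy satisfies $\tilde W_T\to g^*$ and $k_t\le t/\log^4t$ for all $t\ge n$.

Proof: Let $\theta$ be the first $t\ge n$ with $k_t>t/\log^4t$. We show that $\theta$ can be finite only if a random walk stays below a low boundary for a long time.

*Step 1.* With probability at least $1-C/n$,

$$|F_t(a)-F(a)|\le C\sqrt{\log t/N_t(a)}\qquad(t\ge n,\ 0\le a\le B).\tag{4.1}$$

Indeed, for fixed $a$ the indicators $1\{X_s<a\}$ at the successive stages with $A_s\ge a$ are independent with mean $F(a)$. For fixed $t$, Hoeffding's inequality and a union bound therefore give (4.1) on a grid of mesh $t^{-4}$, outside probability $Ct^{-2}$.

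Outside a further probability $Ct^{-2}$, the points $0,b,B$ and the lifetimes $X_s\le B$ $(s\le t)$ are more than $2t^{-4}$ apart. Then, by (2.6), every $a$ has a grid point within $2t^{-4}$ at which $N_t$ and $F_t$ take the same values. Summing over $t$ proves (4.1), which we assume from now on.

*Step 2.* Define

$$\ell_s(a)=c_2+K1\{X_s<a\}-g^*\mu(a),\qquad S_t(a)=\sum_{s\le t}1\{A_s\ge a\}\ell_s(a),\qquad e_t=g^*\mu-g_t\mu_t.$$

Then $\ell_s\le c_1$ and $S_t=N_t(\phi_t-e_t)$. We adapt the "be the leader" argument (see Kalai and Vempala [11]) by replacing each minimizer with the least of the future minimizers.

Fix $T$ and $n<t\le\min(\theta,T)$. For $s>n$ let $z_s\in[b,A_s]$ be a zero of $\phi_{s-1}$. Put

$$y_{t+1}=a^*,\qquad y_s=\min(y_{s+1},z_s)\quad(n<s\le t),\qquad y_s=y_{n+1}\quad(s\le n).$$

Thus $y_s$ is nondecreasing and $y_s\le A_s$ for $s\le t$. With $\delta_0=0$ and $\delta_r=C\sqrt{\log T/r}$, we claim that for $s=r+1\le t$,

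$$S_s(y_{s+1})\ge S_r(y_s)+\ell_s(y_{s+1})-\delta_r\{N_r(y_s)-N_r(y_{s+1})+r(y_{s+1}-y_s)\}.\tag{4.2}$$

If $y_s=y_{s+1}$, this is an equality. Otherwise write $x=y_s=z_s$ and $y=y_{s+1}$, so that $x<y\le a^*$. Since $n\le r<\theta$, we have $N_r\ge r/2$ on $[0,a^*]$. The minimum defining $g_r$ is attained in $[b,a^*]$, so (4.1) gives $|g_r-g^*|\le C\sqrt{\log r/r}$. Hence $|e_r(x)|\le\delta_r$ and $|e_r(y)-e_r(x)|\le\delta_r(y-x)$. As $\phi_r(x)=0$,

$$S_r(y)-S_r(x)\ge N_r(y)\phi_r(y)-\delta_r\{N_r(x)-N_r(y)+r(y-x)\}.$$

If $A_s\ge y$, then $S_s(y)=S_r(y)+\ell_s(y)$ and $\phi_r(y)\ge0$. If $A_s<y$, then $S_s(y)=S_r(y)$, and (2.3) gives $N_r(y)\phi_r(y)\ge\kappa/2\ge\ell_s(y)$. In both cases (4.2) follows.

Sum (4.2) over $s\le t$. A low stage $i$ is counted in $N_r(y_s)-N_r(y_{s+1})$ for at most one $s$, and then $r\ge i$. Other stages are never counted. Summation by parts and (2.1) give

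$$\sum_{r<t}r\delta_r(y_{r+2}-y_{r+1})\le\sum_{1\le r<t}\delta_r(a^*-y_{r+1})\le\tfrac12\sum_{s\le t}\phi(y_{s+1})+C\log^2T.$$

Let $V_j$ be the sum of $\ell_s(a^*)=K(1\{X_s<a^*\}-F(a^*))$ over the first $j$ low stages, continued independently if these run out. It is a random walk as in Lemma 3.3. Moreover,

$$V_{k_t}=\sum_{s\le t}\ell_s(a^*)-S_t(a^*),\qquad \ell_s(a^*)-\ell_s(y)=K\big(1\{y\le X_s<a^*\}-F(a^*)+F(y)\big)-\phi(y).$$

Therefore, on the event of Lemma 3.2,

$$V_{k_t}\le CT^{1/3}\log^2T+\sum_{i\le t,\ i\text{ low}}\delta_i\qquad(n<t\le\min(\theta,T)).\tag{4.3}$$

*Step 3.* The stages $i\le\sqrt T$ contribute at most $CT^{1/4}\sqrt{\log T}$ to the last sum. If the $j$-th low stage is $i\in(\sqrt T,\theta]$, then $j\le2i/\log^4i$, so $\delta_i\le Cj^{-1/2}\log^{-3/2}T$. Thus, if $T/2<\theta\le T$, (4.3) implies

$$V_j\le CT^{1/3}\log^2T+C\sqrt j\,\log^{-3/2}T\qquad\text{for all }j\le T/(2\log^4T).$$

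By Lemma 3.3 this has probability at most $CT^{-1/6}\log^4T$. Summing over $T=2n,4n,\dots$, together with the exceptional probabilities, gives $P(\theta<\infty)\le Cn^{-1/6}\log^4n$.

*Step 4.* Suppose $\theta=\infty$. Then $N_t(a^*)\ge t/2$, so $\limsup g_t\le g^*$. By (4.1) and (2.3), $\phi(A_{t+1})\to0$ along those $t$ for which $N_t(A_{t+1})\ge\log^2t$.

Since $N_t(a)\ge Y_t(a-)$, the other $t\le T$ number at most $\nu_k$ with $k=\lceil\log^2T\rceil$. Lemma 3.1 and the Borel–Cantelli lemma along powers of two give $\nu_k=O(k^3)$ a.s. Hence $\sum_{t\le T}\phi(A_t)=o(T)$, and (2.2) completes the proof. Q.E.D.

The exponent $1/6$ cannot be improved. Hereafter $u=n^{-1/3}$.

**Theorem 4.2.** Assume Conditions 1 and 2, and let $\kappa\ge0$. For large $n$, with probability at least $cn^{-1/6}$, the reduced-sample policy satisfies $A_t<a^*-u$ for all $t>n$, and hence $\liminf\tilde W_T>g^*$.

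Proof: Put $x=a^*-2u$, $x'=a^*-u$ and $\Delta=F_n-F$. We first show that, with probability bounded away from zero,

$$\Delta(x)\ge n^{-1/2},\qquad K\{F_n(y)-F_n(x)\}-g^*\{\mu(y)-\mu(x)\}\ge u(y-x)\quad(x'\le y\le B).\tag{4.4}$$

The variables $n^{1/2}\Delta(x)$ and $u^{-2}\{\Delta(x')-\Delta(x)\}$ converge to independent nondegenerate normal variables. For any fixed $H>0$, they therefore lie in $[1,2]$ and $[H,2H]$ with probability bounded away from zero.

On this event, condition on the observations below $x'$. Then $\Delta(y)-\Delta(x')$ has mean $O(n^{-1/2})(y-x')$. By Doob's inequality, the maximal deviation from this mean over $y\le x'+d$ has second moment at most $Cd/n$. Taking $d=u,2u,4u,\dots$, we find that with conditional probability at least $1/2$,

$$\Delta(y)-\Delta(x')\ge-Cu(y-x)\qquad(x'\le y\le B),$$

where $C$ is independent of $H$. The left side of the second inequality in (4.4) is $K\{\Delta(y)-\Delta(x)\}+\phi(y)-\phi(x)$. So (2.1) gives (4.4) when $H$ is large.

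Now let $V_j$ be the sum of $1\{X_s<x\}-F(x)$ over the first $j$ stages $s>n$ with $A_s\ge x$. Apply the maximal inequality to the supermartingale $\exp(\lambda V_j-\lambda^2j/8)$ with $\lambda=8n^{-1/2}$. Given $\mathcal F_n$, the probability that

$$V_j\le nu^2/(2K)+jn^{-1/2}\quad\text{for all }j$$

is at least $1-\exp(-4n^{-1/6}/K)$. Together with (4.4), this event implies

$$F_t(x)\le F_n(x)+u^2/(2K)\qquad(t\ge n).\tag{4.5}$$

For each $a$, Hoeffding's inequality shows that $\sup_{t\ge n}|F_t(a)-F(a)|>n^{-2/5}$ has probability at most $n^{-2}$. Thus, outside probability $C/n$, the set of such $a$ excludes $x$ and has Lebesgue measure at most $1/n$. In particular $g_t\le g^*+Cn^{-2/5}$ for all $t\ge n$.

All these events hold together with probability at least $cn^{-1/6}$. As long as no unforced planned age has reached $x'$, we have $F_t=F_n$ on $[x',B]$. For $y$ in this interval, (4.4) and (4.5) give

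$$\phi_t(y)\ge\phi_t(y)-\phi_t(x)\ge(u-Cn^{-2/5})(y-x)-u^2/2-C/n>\kappa/t.$$

So $A_{t+1}<x'$, and the assertion follows by induction and (2.2). Q.E.D.

**Remark 4.1.** The assumption $\kappa\ge2c_1$ is used only in (4.2), where it pays for one observation missed by a larger age. We have not proved Theorem 4.1 for $\kappa=0$, and we do not know whether a logarithmic factor is necessary.

## 5. Product-Limit Estimation and Adaptive Policy

In this section $F_t$ is given by (2.5), and $O_p,o_p$ refer to $n\to\infty$. Define the measures

$$\Lambda_t=\sum_{s\le t}\frac{1\{X_s<A_s\}}{Y_t(X_s)}\,\delta_{X_s},\qquad R_t(dy)=\Lambda_t(dy)-h(y)\,dy,\qquad M_t=\sum_{s\le t}1_{[0,A_s)}m_s.$$

Then $M_t=Y_tR_t$. Consequently, for $\tau\le t$ and wherever $Y_\tau>0$,

$$\Lambda_t-\Lambda_\tau=\frac{M_t-M_\tau}{Y_\tau}-\frac{Y_t-Y_\tau}{Y_\tau}\,R_t.\tag{5.1}$$

Given $L$, call $t\ge n$ *regular* if

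$$Y_n(B-)\ge n/L,\qquad \|R_t\|_{[0,B)}\le Ln^{-1/2},\qquad \|R_t\|_{[a^*-d,a^*+d]\cap[0,B)}\le Lud\quad\text{for all }d\ge u.$$

**Lemma 5.1.** The following hold for any policy with $A_1=\dots=A_n=B$.

(a) For each $\epsilon>0$ there is an $L$ such that, for large $n$, all $t\ge n$ are regular with probability at least $1-\epsilon$.

(b) Fix $L'$. The probability that $|R_t(I)|\le\eta^{1/3}u^2$ for all $t\ge n$ and all intervals $I\subset[a^*-L'u,a^*+L'u]$ with $|I|\le\eta u$ tends to one as $n\to\infty$ and then $\eta\to0$.

Proof: With probability tending to one, $Y_n(B-)\ge n_0=\lceil n\bar F(B)/2\rceil$. Let $k=2^jn_0$ with $j\ge1$. On the interval where $k/2\le Y_t<k$, the measure $M_t$ equals $\sum_{s\le t}1_{H_s^k}m_s$, with $H_s^k$ as in (3.1). Apply Lemma 3.4 with $r+j$, use (3.4), and sum over $j$. Outside a further probability $Ce^{-r}$,

$$\sup_{t\ge n}\|R_t\|_D\le C\big\{\sqrt{|D|r/n}+(r+\log n)(\log n)/n\big\}.$$

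For (a), use $D=[0,B)$ with a large $r_0$, and the intervals of radius $2^iu$ about $a^*$ with $r=r_0+i$. For (b), use $O(1/\eta)$ overlapping intervals of length $2\eta u$ with $r=2\log(1/\eta)$. Q.E.D.

Near $a^*$ the policy approximately minimizes the function

$$J_t(y)=K\Lambda_t[0,y)-(g^*+n^{-4/9})y.$$

The term $n^{-4/9}$ dominates the fluctuations of $g_t$. It ensures that the policy can hardly pass a minimizer of $J_t$, as part (c) of the next lemma shows.

**Lemma 5.2.** Given $L$, let $L'$ be sufficiently large and put $D=[a^*-L'u,a^*+L'u]$. For large $n$ and regular $t$, the age $A=A_{t+1}$ has the following properties, with $C$ depending on $L$ and $L'$.

(a) $A\in D$.

(b) $J_t(A)\le\min_DJ_t+Cn^{-7/9}$.

(c) If $y\in D$, $y<A$ and $J_t(y)\le J_t(A)$, then

$$A-y\le\frac{Cn^{4/9}}t,\qquad\int_{[y,A)}\frac{dR_t}{Y_t+1}\le\frac{Cn^{1/9}}{t\,Y_t(A-)}.$$

Proof: Put $\bar F_t=1-F_t$. Since $\log\bar F_t(a)=-\Lambda_t[0,a)+O(1/n)$, both $\sup|F_t-F|$ and $|g_t-g^*|$ are $O(n^{-1/2})$. Also,

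$$d\phi_t=\bar F_t\,(K\,d\Lambda_t-g_t\,dy)=d\phi+K\bar F_t\,dR_t+O(n^{-1/2})\,dy.\tag{5.2}$$

By (3.4), $\phi_t(a)-\phi_t(a^*)=\phi(a)+O(u^2+u|a-a^*|)$. As $\phi_t\ge0$ and $\phi_t(A)\le\kappa/n$, (a) follows from (2.1).

On $D$ we have $\|d\phi_t\|_D=O(u^2)$, and the monotone function $1/\bar F_t$ varies by $O(u)$. So the increments of $K\Lambda_t[0,y)-g_ty$ on $D$ equal those of $\phi_t/\bar F_t(a^*)$ up to $O(1/n)$. Replacing $g_t$ by $g^*+n^{-4/9}$ changes them by $O(n^{-7/9})$. This proves (b).

Since $\phi_t(A)-\phi_t(x)\le\kappa/t$ for all $x\in[b,A]$, every nonnegative nondecreasing $w$ satisfies

$$\int_{[y,A)}w\,(K\,d\Lambda_t-g_t\,dx)=\int_{[y,A)}\frac w{\bar F_t}\,d\phi_t\le\frac{Cw(A-)}t.$$

With $w=1$, the hypothesis of (c) gives $(g^*+n^{-4/9}-g_t)(A-y)\le C/t$, which proves the first inequality. The second follows by taking $w=1/(Y_t+1)$, because $|g_t-Kh|\le Cu$ on $D$. Q.E.D.

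The main lemma says that, once the planned age has come down, it returns only rarely. The count is over the infinite horizon.

**Lemma 5.3.** Fix a real $z$, $\eta>0$ and an integer $\beta\ge1$. Let $\tau$ be the first $t\ge n$ with $A_{t+1}\le a^*+zu$. On $\{\tau\le\beta n\}$, the number of $t>\tau$ with $A_t>a^*+(z+\eta)u$ is $O_p(n^{5/6})$.

Proof: Fix $\epsilon>0$. Choose $L$ by Lemma 5.1 and $D$ by Lemma 5.2, with $D$ containing $I^*=[a^*+zu,a^*+(z+\eta)u]$. We work on the event that all times are regular. In computing expectations we retain only the terms with regular $t$, which is an $\mathcal F_t$-measurable condition. The constants $c,C$ may depend on $\epsilon,z,\eta,\beta$, but not on the numbers $\rho$ and $H$ below.

*Step 1.* We first find an interval on which $J_\tau$ is well above its minimum. In this step replace $\tau$ by $\tau\wedge\beta n$. Split $I^*$ into $j$ equal intervals $I_i$. Then

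$$\int_{I_i}Y_\tau\,dJ_\tau=KM_\tau(I_i)+\int_{I_i}Y_\tau(Kh-g^*-n^{-4/9})\,dy.$$

If the oscillation of $J_\tau$ on $I^*$ is at most $u^2/j$, then (3.4) and (2.1) give $|M_\tau(I_i)|\le Cnu^2/j$. In that case

$$\textstyle\sum_iM_\tau(I_i)^2\le Cnu/j.\tag{5.3}$$

In calendar time the $M(I_i)$ are compensated counting processes without common jumps, and their compensators up to $\tau$ are at most $Cnu/j$. The difference between $M_\tau(I_i)^2$ and the number of observed failures in $I_i$ is $2\int M_-(I_i)\,dM(I_i)$. These differences are orthogonal, and by Doob's inequality each has second moment at most $C(nu/j)^2$. The forced stages alone give at least $cnu$ failures in $I^*$ with probability tending to one. So, for large $j$, (5.3) has probability at most $C/j+o(1)$.

Combining this with Lemma 5.1(b), we obtain a $\delta>0$ with the following property. Outside probability $\epsilon$, there is an $\mathcal F_\tau$-measurable interval $[p,q]\subset I^*$ with

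$$q-p=\delta u,\qquad J_\tau\ge\min\nolimits_DJ_\tau+\delta u^2\quad\text{on }[p,q].\tag{5.4}$$

Call a stage $s>\tau$ *far* if $A_s>p$, and *near* otherwise. Call it *effective* if it is far and $X_s\ge p$. Let $k_t$ now be the number of effective stages up to $t$. The expected number of far stages $t$ with $k_t\le k$ is at most $(k+1)/\bar F(B)$. It therefore suffices to show that the total number of effective stages is $O_p(n^{5/6})$.

Fix $\rho>1$. All estimates below are uniform over $t\ge\tau$ with $k_t\le\rho n^{5/6}$.

*Step 2.* We next control the ages below $p$. Let $x_t$ be the largest minimizer of $J_t$ on $D\cap[0,p]$. Since $A_{\tau+1}\le p$, Lemma 5.2(b) gives

$$J_\tau(x_\tau)\le\min\nolimits_DJ_\tau+Cn^{-7/9}.\tag{5.5}$$

Put $\alpha_t=J_t(p)-J_t(x_t)$ and $I_t=[x_t,\min(p,A_{t+1}))$. Using $x_t$ as a competitor at time $t+1$, we get

$$\frac{\alpha_{t+1}-\alpha_t}K\ge(\Lambda_{t+1}-\Lambda_t)(I_t)=\int_{I_t}\frac{dm_{t+1}}{Y_t+1}-\int_{I_t}\frac{1\{y\le X_{t+1}\}}{Y_t+1}\,dR_t.\tag{5.6}$$

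Suppose stage $t+1$ is near, and put $\omega_t=1/\{tY_t(A_{t+1}-)\}$. Either $I_t$ is empty or Lemma 5.2(c) applies to it. So the first integral is a martingale difference with conditional variance at most $Cn^{-5/9}\omega_t$.

The second integral vanishes if $X_{t+1}<x_t$, and is at most $Cn^{1/9}\omega_t$ if $X_{t+1}\ge A_{t+1}$. In the remaining case, whose conditional probability is at most $C|I_t|$, it exceeds this bound by at most $Cu/Y_t(A_{t+1}-)$, because $-dR_t\le h\,dy$. Hence its positive part has conditional mean at most $Cn^{1/9}\omega_t$.

The times with $k/2\le Y_t(A_{t+1}-)<k$ contribute at most $2k^{-1}\{1+\log(1+\nu_k)\}$ to $\sum\omega_t$. Sum over powers of two $k>n/L$. Lemma 3.1 and Jensen's inequality give $E\sum\omega_t\le Cn^{-1}\log n$. By Doob's and Markov's inequalities, the total contribution of the near stages to (5.6) is therefore at all times at least

$$-O_p(n^{-7/9}\sqrt{\log n})-O_p(n^{-8/9}\log n)=-o_p(n^{-3/4}).$$

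At a far stage the second integral in (5.6) is $O(u^2/n)$ by (3.4), so these terms add up to $O_p(n^{-5/6})$. Let $U_t$ be the sum of the first integrals over the far stages up to $t$. Each has conditional variance at most $Cu/n^2$. We conclude that

$$\alpha_t\ge\alpha_\tau+KU_t-o_p(n^{-3/4}),\qquad E\sup_{t:\,k_t\le k}(nU_t)^2\le Cku\quad(k\ge1).\tag{5.7}$$

*Step 3.* Above $p$, only effective stages change the data. By (5.1) and (3.4), uniformly over intervals $I\subset D\cap[p,B)$,

$$(\Lambda_t-\Lambda_\tau)(I)=\int_I\frac{d(M_t-M_\tau)}{Y_\tau}+O(\rho n^{-5/6}).\tag{5.8}$$

This is $O_p(n^{-3/4})$ by Lemma 3.4. Together with (5.4), (5.5) and (5.7), it shows that

$$J_t(y)-J_t(x_t)\ge\delta u^2-O_p(n^{-3/4})\qquad(p\le y\le q).$$

By Lemma 5.2(b), with probability tending to one, none of the ages $A_{t+1}$ under consideration lies in $[p,q]$. So every effective unit is observed until it fails or passes $q$.

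Given $\mathcal F_\tau$, draw in advance independent variables $\xi_1,\xi_2,\dots$ with values in $[p,q)\cup\{\infty\}$ and hazard rate $h1_{[p,q)}$. Let $\xi_i$ decide whether and where the $i$-th effective unit fails in $[p,q)$. This construction leaves the law of the process unchanged. The integral in (5.8) over $[p,q)$ then equals $Z_{k_t}$, where

$$Z_k=\sum_{i\le k}\Big\{\frac{1\{\xi_i<q\}}{Y_\tau(\xi_i\wedge q)}-\int_p^{\xi_i\wedge q}\frac{h}{Y_\tau}\,dy\Big\}.$$

Suppose $k_t=k$ and stage $t+1$ is far. By Lemma 5.2(b), $J_t(A_{t+1})-J_t(x_t)\le Cn^{-7/9}$. By (5.5), $J_\tau(A_{t+1})-J_\tau(x_\tau)\ge-Cn^{-7/9}$. Subtracting, and using (5.7) and (5.8), we get

$$nZ_k\le C\Gamma_k+o_p(n^{1/4}),\qquad \Gamma_k=\sup_{t:\,k_t\le k}\big\{n|U_t|+\|M_t-M_\tau\|_{D\cap[q,B)}\big\}.\tag{5.9}$$

Let $\mathcal G$ be generated by $\mathcal F_\tau$ and all the $\xi_i$. Given $\mathcal G$, units still fail at rate $h$ outside $[p,q)$. Hence the second bound in (5.7), and Lemma 3.4 on $D\cap[q,B)$, hold conditionally on $\mathcal G$. For any $\mathcal G$-measurable $k\in[n^{5/6},n]$, it follows that $\Gamma_k\le C\sqrt{ku}$ outside probability $\epsilon$.

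Given $\mathcal F_\tau$, the sequence $nZ_k$ is a centered random walk. Its steps are bounded by $C$ and have variance at least $cu$, and $n^{5/6}u\to\infty$. We apply Donsker's theorem for triangular arrays and the law of the iterated logarithm for Brownian motion. For any $H$, they provide a $\rho$ such that, for large $n$ and outside probability $\epsilon$,

$$nZ_k\ge H\sqrt{ku}\quad\text{for some }k\in[n^{5/6},\rho n^{5/6}].$$

The first such $k$ is $\mathcal G$-measurable, and $\sqrt{ku}\ge n^{1/4}$. If $H$ is large, (5.9) fails for this $k$, so no far stage follows the $k$-th effective stage. The excluded events have total probability at most $4\epsilon+o(1)$. Q.E.D.

**Theorem 5.1.** Assume Conditions 1 and 2, and let $\kappa\ge0$. For each $\epsilon>0$ there are $c,C>0$ such that, for large $n$, the product-limit policy satisfies, with probability at least $1-\epsilon$,

$$a^*-Cn^{-1/3}\le\liminf_{t\to\infty}A_t\le\limsup_{t\to\infty}A_t\le a^*-cn^{-1/3}$$

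and

$$g^*+cn^{-2/3}\le\liminf_{T\to\infty}\tilde W_T\le\limsup_{T\to\infty}\tilde W_T\le g^*+Cn^{-2/3}.$$

In particular, $P(\tilde W_T\to g^*)\to0$ as $n\to\infty$.

Proof: The second line follows from the first by (2.1) and (2.2). The lower bound on $A_t$ follows from Lemmas 5.1(a) and 5.2(a). For the upper bound, it suffices to find $\delta>0$ and $\beta$ such that, with probability as close to one as we wish,

$$A_{t+1}\le a^*-\delta u\quad\text{for some }t\in[n,\beta n].\tag{5.10}$$

Indeed, Lemma 5.3 with $z=-\delta$ and $\eta=\delta/2$ then leaves only finitely many planned ages above $a^*-\delta u/2$.

Let $J^0_t$ be the function $J_t$ computed from the same lifetimes with all planned ages equal to $B$. Jointly for finitely many $s\in\{1,2,4,\dots\}$, and locally uniformly in $z$,

$$u^{-2}\{J^0_{sn}(a^*+zu)-J^0_{sn}(a^*)\}\Rightarrow\sigma\,\Xi(s,z)/s+\tfrac12Kh'(a^*)z^2.\tag{5.11}$$

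Here $\sigma^2=K^2h(a^*)/\bar F(a^*)$, and $\Xi$ is a Brownian sheet, two-sided in $z$. To verify (5.11), note that for these data $R_t=M_t/Y_t$, where $M_t$ is a sum of independent terms and $Y_t/t\to\bar F(a^*)$ in probability, uniformly on $D$. The finite-dimensional convergence follows from Lindeberg's theorem, and tightness from Lemma 5.1(b).

For each $s$, the limit in (5.11) has a unique minimizer $\zeta(s)$, whose law is continuous and symmetric (Chernoff [6]; Kim and Pollard [14]). The transformation

$$\Xi(s,z)\mapsto2^{-1/3}\,\Xi(2s,2^{-1/3}z)$$

preserves the law of $\Xi$ and replaces $\zeta(s)$ by $2^{1/3}\zeta(2s)$. It is mixing, since $\Xi$ is Gaussian and its covariances with the iterates tend to zero. By the ergodic theorem, $\zeta(2^j)<0$ for some $j\ge0$ a.s.

We can therefore choose $\beta$ and $\delta$, and enlarge $D$, so that with arbitrarily high probability there are $t_0=2^jn\le\beta n/2$ and $y_0\in D$, $y_0<a^*-\delta u$, with

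$$J^0_t(y)\ge J^0_t(y_0)+2\delta u^2\qquad(y\in D,\ y\ge a^*-\delta u)\tag{5.12}$$

at $t=t_0$. By (5.1) and Lemma 3.4, the increments of $J^0_t$ on $D$ change by $O_p(\sqrt{\delta'}\,u^2)$ during $t_0\le t\le t_0+\delta'n$. For small $\delta'>0$, (5.12) thus holds throughout this period with $\delta u^2$ in place of $2\delta u^2$, again with arbitrarily high probability.

Put $\underline A_t=\min_{n\le s\le t}A_{s+1}$. Apply Lemma 5.3 at the finitely many points of a grid of mesh $\eta u$ covering $D$. It shows that $A_{t+1}\le\underline A_t+2\eta u$ for all but $O_p(n^{5/6})$ of the times $t\in[n,\beta n]$. Choose such a $t$ in $[t_0,t_0+\delta'n]$.

Suppose that $\underline A_t\ge a^*-\delta u$. No unit has been censored below $\underline A_t$, so $J_t=J^0_t$ on $[0,\underline A_t]$. By Lemma 5.1(b),

$$J_t(A_{t+1})\ge J_t(\underline A_t)-C\eta^{1/3}u^2\ge J_t(y_0)+(\delta-C\eta^{1/3})u^2.$$

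For small $\eta$ and large $n$ this contradicts Lemma 5.2(b). Hence (5.10) holds. Q.E.D.

**Remark 5.1.** The following heuristic, which is not used in the proofs, explains the contrast between Theorems 4.1 and 5.1. Compare two ages $x<y$ at distance $u$, and multiply their estimated cost difference by the sample size. While $y$ is used, this difference receives noise of variance of order $u$ per stage under either estimator. While $x$ is used, the variance is of order $1$ under (2.4), because $F_t(x)$ moves and $F_t(y)$ does not. Under (2.5) it is only of order $u^2$, because the estimated hazard between $x$ and $y$ is frozen.

Like the oscillating Brownian motion of Keilson and Wellner [13], the difference lingers on the side where it moves slowly. The reduced-sample estimator therefore favors the larger, more informative age, and the product-limit estimator favors the smaller one.

**Remark 5.2.** In (2.5), a unit replaced at age $a$ is not counted as being at risk at $a$. This is the likelihood convention for our model, since such a unit shows only that its lifetime is at least $a$. The proof uses this convention, because by (2.6) planned ages coincide with earlier failure ages. We have not decided whether $P(\tilde W_T\to g^*)$ is exactly zero for each fixed $n$.
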